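\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\mvec}[1]{\mathbf{#1}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{A single elimination rule for random fields on complete graphs with
homogeneous pairwise factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
This note gives a simpler proof of a theorem of Flach: for a $K$-valued random
field on a complete graph with $n$ vertices and one pairwise factor common to
all edges, $\bigO(n^K)$ operations suffice to find the partition sum and all
unary marginals. The proof uses one identity, which sums out a vertex. We apply
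it to either half of the vertices and recurse on the other half. No recursion
has to be inverted, and there is no second pass. The same argument covers
complete bipartite graphs, with the bound $\bigO((n_1+n_2)^K)$ in place of
$\bigO(n_1^K n_2^K)$.
\end{abstract}
}

\maketitle

\section{Introduction}
Partition sums of Markov random fields are \#P-hard to compute in general
\cite{Bulatov}, so large models with exactly computable marginals are valuable
as test cases for approximate inference. Flach \cite{Flach} showed that complete
graphs supply such models. If all edges carry the same factor, then the
partition sum and all unary marginals of $n$ variables with $K$ values can be
found in time $\bigO(n^K)$, whatever the unary factors are.

The partition sum alone takes just one recursion over label counts (see also
\cite{Bui,Toth} for related results in lifted inference). The remaining work is
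to obtain {\em all} $n$ marginals without losing a factor of $n$. We know of two
elementary ways to do so, and both begin by tabulating the total unary weight of
the labellings with given label counts. The first then inverts this recursion to
remove each vertex in turn \cite{Flach}; in terms of generating functions this
is polynomial division \cite{Hameedi}. The second, described for binary labels
in \cite{Tarlow}, adds a pass in the opposite direction along a chain or tree of
auxiliary counting variables. Either way one needs two recursions and a formula
that assembles the marginals from their results. Differentiating the partition
sum by the theorem of Baur and Strassen \cite{Baur} moves the second pass into
the proof of that theorem.

We show that one recursion is enough. The idea is to sum out vertices directly,
and it rests on two observations: (i) what is left is again a product of unary
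factors and a symmetric function, (ii) the table of this function shrinks with
the number of vertices. By (i), the problem splits into two problems of the same
kind and half the size. By (ii), the first split dominates the total cost.

The ingredients are not new. The elimination rule is the backward step on the
chain in \cite{Tarlow}, and also de~Casteljau's step for polar forms
\cite{Ramshaw}. Halving is a familiar schedule for leave-one-out computations,
e.g.~in cross-validation \cite{Joulani} and tensor contraction \cite{Kaya}.
Closest to our argument is the tree algorithm of Tarlow et al.~\cite{Tarlow},
whose downward messages are our tables. There they are obtained by convolution
with the messages of an upward pass. Our contribution is to observe that the
upward pass, the convolutions and the auxiliary variables can all be dropped
while the bound $\bigO(n^K)$ is kept.

\section{The model class; summing out vertices}\label{sec:complete}
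Let $(V,E)$ be the complete graph on $n$ vertices. A labelling $x$ assigns one
of $K$ labels to each vertex and has probability
\begin{equation}\label{eq:model}
 p(x) = \frac{1}{Z}\, G(x) \prod_{i\in V} q_i(x_i), \quad
 G(x) = \prod_{\{ij\}\in E} g(x_i,x_j),
\end{equation}
where the partition sum $Z\neq 0$ normalises $p$. The real factors $q_i$ and $g$
are arbitrary, except that $g$ is symmetric.\footnote{In \cite{Flach}, $g$ is
symmetric up to a re-parametrisation. Carrying this out, i.e.~moving unary terms
from the edges into the $q_i$, takes $\bigO(n^2)$ operations.} We count
arithmetic operations for fixed $K\geqslant 2$, and we put $0^0=1$.

The Ising case shows what happens. Here the labels are $0$ and $1$, an edge with
unequal labels has weight $\alpha$, and the other edges have weight $1$. Thus
$G(x)$ equals $F(m)=\alpha^{m(n-m)}$ if $x$ has $m$ ones. Summing
\eqref{eq:model} over $x_j$ removes the vertex $j$ and replaces $F(m)$ by
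\begin{equation*}
 q_j(0)\,F(m) + q_j(1)\,F(m+1),
\end{equation*}
where $m$ now counts the ones among the other vertices. The result need not be
an Ising model. Its interaction still depends on $m$ only, however, so the step
can be repeated.

We now give the argument for the labels $1,\ldots,K$. For a non-empty set
$U\subseteq V$, sum out all vertices outside $U$:
\begin{equation}\label{eq:def}
 F_U(x_U) = \sum_{x_{V\setminus U}} G(x) \prod_{j\in V\setminus U} q_j(x_j) .
\end{equation}
Permuting the entries of $x_U$ does not change $G(x)$, and hence changes no
summand. So $F_U$ depends only on the histogram $\mvec{m}=(m_1,\ldots,m_K)$,
where $m_k$ is the number of vertices of $U$ with label $k$, and we write
$F_U(\mvec{m})$. Since the $m_k$ add up to $\abs{U}$, we can store $F_U$ in a
table indexed by $m_1,\ldots,m_{K-1}$, with at most $(\abs{U}+1)^{K-1}$ entries.

The table for $U=V$ is known. Counting the edges for each pair of labels gives
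\begin{equation}\label{eq:start}
 F_V(\mvec{m}) = \prod_{k} g(k,k)^{\binom{m_k}{2}}
 \prod_{k<k'} g(k,k')^{m_k m_{k'}} .
\end{equation}
By repeated squaring an entry costs $\bigO(\log n)$, so the whole table is
within $\bigO(n^K)$. The tables for single vertices are the ones we want. If
$\mvec{e}_k$ is the $k$-th unit vector, then by \eqref{eq:model} and
\eqref{eq:def}
\begin{equation}\label{eq:goal}
 Z\, p(x_i=k) = q_i(k)\, F_{\{i\}}(\mvec{e}_k) ,
\end{equation}
and for any $i$ these $K$ numbers add up to $Z$.

To pass from a table to a smaller one, we carry out one more summation in
\eqref{eq:def}. For $j\in U$ and $\abs{U}\geqslant 2$, giving $j$ the label $k$
adds $\mvec{e}_k$ to the histogram of $U\setminus j$. Hence
\begin{equation}\label{eq:rule}
 F_{U\setminus j}(\mvec{m}) =
 \sum_{k=1}^K q_j(k)\, F_U(\mvec{m}+\mvec{e}_k) .
\end{equation}

Suppose we have the table $F_U$ and want $F_{\{i\}}$ for all $i\in U$. Let
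$s=\abs{U}$. If $s=1$, we are done. Otherwise split $U$ into halves $U_1$ and
$U_2$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Compute $F_{U_1}$
from $F_U$ by removing the vertices of $U_2$ one at a time with \eqref{eq:rule}.
Compute $F_{U_2}$ from $F_U$ in the same way, and recurse on both halves.

The split applies \eqref{eq:rule} to $s$ tables with $\bigO(s^{K-1})$ entries
each. For a constant $c$ depending only on $K$, the total cost therefore
satisfies $T(1)\leqslant c$ and
\begin{equation}\label{eq:cost}
 T(s) \leqslant T(\lfloor s/2\rfloor) + T(\lceil s/2\rceil) + c\,s^K .
\end{equation}
Both halves have size at most $2s/3$, and $2\,(2/3)^K\leqslant 8/9$. By
induction, $T(s)\leqslant \frac{8}{9}\cdot 9c\,s^K + c\,s^K = 9c\,s^K$.

Starting from \eqref{eq:start} and reading off \eqref{eq:goal}, we have thus
proved Theorem~1 of \cite{Flach}.
\begin{Theorem}\label{thm:complete}
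For every $K$-valued random field \eqref{eq:model} on the complete graph with
$n$ vertices, with a common pairwise factor and arbitrary unary factors,
$\bigO(n^K)$ operations suffice to compute the partition sum together with the
unary marginals of all vertices.
\end{Theorem}
\begin{Remark}
Up to the final division by $Z$, the weights are only added and multiplied.
Vanishing factors therefore need no separate treatment, and non-negative factors
cause no cancellation. The inversion in \cite{Flach}, by contrast, subtracts
table entries and divides by a unary factor.
\end{Remark}

\section{Fields on complete bipartite graphs}
Now let $V$ consist of two non-empty parts $A$ and $B$ with $n_1$ and $n_2$
vertices, and let the interaction in \eqref{eq:model} be
\begin{equation}
 G(x) = \prod_{i\in A}\,\prod_{j\in B} g(x_i,x_j) .
\end{equation}
Here $g$ need not be symmetric. For non-empty $U\subseteq A$, define $F_U$ by
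\eqref{eq:def}. Permuting the entries of $x_A$ does not change $G(x)$, so $F_U$
again depends on the histogram only, and \eqref{eq:goal} and \eqref{eq:rule}
hold within $A$.

Only the starting table is different. For fixed $x_A$ the vertices of $B$ do not
interact, and the sum over $x_B$ factorises in the usual way:
\begin{equation}\label{eq:start_bip}
 F_A(\mvec{m}) = \prod_{j\in B}\,
 \Bigl[\, \sum_{k'=1}^K q_j(k') \prod_{k=1}^K g(k,k')^{m_k} \Bigr] .
\end{equation}
The $K$ innermost products do not depend on $j$, so each of the
$\bigO(n_1^{K-1})$ entries costs $\bigO(n_1+n_2)$. From this table, the
recursion of Section~\ref{sec:complete} yields $Z$ and all marginals in $A$ with
$\bigO(n_1^K)$ further operations. Exchanging the two parts and transposing $g$
yields the marginals in $B$. This proves the following.
\begin{Theorem}\label{thm:bipartite}
For every $K$-valued random field on the complete bipartite graph with parts of
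sizes $n_1$ and $n_2$, with a common pairwise factor and arbitrary unary
factors, $\bigO((n_1+n_2)^K)$ operations suffice to compute the partition sum
together with the unary marginals of all vertices.
\end{Theorem}
\begin{Remark}
Since $n_1+n_2\leqslant 2n_1n_2$, this implies the bound $\bigO(n_1^K n_2^K)$ in
Theorem~2 of \cite{Flach}. For parts of equal size it halves the exponent.
\end{Remark}

\section{Conclusion}
Both theorems of \cite{Flach} follow from the single rule \eqref{eq:rule}. There
is one family of tables, the rule is immediate from their definition, and the
marginals are read off the smallest tables. The second recursion and the
assembly formula of the earlier proofs are replaced by the estimate
\eqref{eq:cost}. Our aim was a simple proof, and we claim no gain in speed on
complete graphs; for binary labels the fast Fourier transform achieves
$\bigO(n\log^2 n)$ \cite{Tarlow}. Finally, Section~\ref{sec:complete} uses the
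pairwise form of $G$ only for its symmetry and for the starting table
\eqref{eq:start}. The proof of Theorem~\ref{thm:complete} therefore applies
unchanged to any symmetric interaction whose table is given.

\end{document}
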